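# AN ACCURACY BARRIER FOR MINI-BATCH GRADIENT REGULARIZATION ON CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) is a coarse finite-difference approximation of gradient regularization, and methods such as Central-difference Momentum Lookahead Regularization (CMLR) seek robustness through more accurate differences. We show how far this program can go. We consider convex sample losses with $L_1$-Lipschitz gradients, $L_2$-Lipschitz Hessians and a common zero within distance $D$. Training uses small SGD steps, with probe directions computed from the current mini-batch. A difference rule of radius $\rho$ with nonnegative weights reaches loss $O(L_1\rho^2)$, whatever $D$ is. We prove that any negative weight raises the worst-case loss floor to $\Theta(\min\{L_1\rho,L_2\rho^2\}D)$, for every fixed batch size and all large $D$, with constants depending on the rule's shape. We then prove that every update rule, linear or not, whose directional truncation constant is smaller than SAM's has a floor growing linearly in $D$. Finally, for separable logistic regression with inputs of norm at most $R$ and batches of size at least two, CMLR with strength $\lambda$ learns every finitely supported distribution if and only if $\lambda\tanh(\rho R)\le\rho$. Beyond this threshold its error can be arbitrarily close to one.

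## 1 INTRODUCTION

A regularized optimizer should at least be able to fit a convex problem that has an exact solution. SAM (Foret et al., 2021) does so up to a term quadratic in its radius (Schliserman et al., 2025). SAM can also be read as a forward-difference approximation to the gradient of $\mathcal L+\lambda\|\nabla\mathcal L\|$ (Zhao et al., 2022; Karakida et al., 2023), which suggests improving it by reducing the approximation error.

CMLR (Anonymous) takes this route. It uses a central difference, replaces the base gradient by the mean of the two probes, and predicts the probe direction by momentum inside a Lookahead loop. Its convergence theorem states an $O(\lambda)$ bound on the squared gradient of the regularized objective. That leaves open what happens to the loss, and whether still more accurate differences would be more robust.

We find that accuracy beyond SAM's is incompatible with SAM's guarantee. The reason is familiar from numerical transport. CMLR's weights are those of the Lax–Friedrichs scheme (Lax, 1954) with Courant number $\lambda/\rho$. They are nonnegative exactly under the condition $\lambda\le\rho$ of Courant et al. (1928). Godunov (1959) showed that nonnegative weights limit the accuracy of linear schemes. We prove a counterpart for optimization, in which the price of extra accuracy is a trap far from the minimizer.

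Our contributions, all for small steps and probe directions taken from the current batch, are the following:

- We classify all finite-difference rules along a line on smooth convex interpolating problems. The worst-case loss floor is bounded independently of the initial distance if and only if no weight is negative. Otherwise we determine its order for large distances.
- We prove an accuracy barrier for arbitrary update rules, including exact double backpropagation. Its constant is sharp and is attained by SAM.
- We find the exact parameter boundary at which CMLR, with batch size at least two, stops learning separable data under the logistic loss.

## 2 BACKGROUND AND RELATED WORK

Let $\mathcal L(w)=\mathbb E\,l(w;\xi)$, where $\xi$ has finite support. A batch $B$ consists of $b$ independent samples, and $\mathcal L_B$ is their mean loss. Norms are Euclidean or the induced operator norms. Training starts at $w_0=0$.

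The class $\mathcal C(L_1,L_2,D)$ consists of problems whose sample losses are nonnegative and convex, have $L_1$-Lipschitz gradients and $L_2$-Lipschitz Hessians, and all vanish at a point $w^*$ with $\|w^*\|\le D$. The *floor* of a method on a problem is $\inf_n\mathbb E\,\mathcal L(w_n)$. We write
$$\mu(\rho)=\min\{L_1\rho,\;L_2\rho^2\}.$$

### 2.1 Error Floors of SAM

Si & Yun (2023) showed that SAM with a fixed radius has unavoidable error terms of order $\rho^2$. Adly & Le (2026) obtained exact stationarity floors for a family of deterministic variants.

The closest work is Schliserman et al. (2025). For smooth convex realizable losses, they prove an empirical loss bound $O(D^2/(\eta N)+L_1\rho^2)$ after $N$ steps of full-batch SAM, and they give generalization lower bounds. Our upper bound is an extension of this kind of guarantee, combined with the standard fact that a gradient error $\varepsilon$ costs $O(\varepsilon D)$ (d'Aspremont, 2008). The new results are the lower bounds. They concern optimization with unlimited fresh data, and they grow without bound at fixed radius and smoothness.

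### 2.2 Finite Differences and Exact Penalties

Karakida et al. (2023) found that a finite ascent step can give a better implicit bias than the exact penalty. Dauphin et al. (2024) traced differences between gradient penalties and SAM to second derivatives of the network. Our separation already occurs for convex losses in the plane.

For linear classifiers, Baek et al. (2024) interpret SAM as reweighting examples, a view we use in Section 5. Moon et al. (2026) show that the SAM flow retains the max-margin bias on linear models.

## 3 METHODOLOGY

### 3.1 Stencils and Accuracy

A *stencil* consists of finitely many distinct real nodes $t_j$ and weights $a_j$ with $\sum_ja_j=1$. At radius $\rho$ and in direction $v$, it returns
$$d=\sum_j a_j\nabla f(w+\rho t_jv).\tag{1}$$
Its strength is $\lambda=\rho\sum_ja_jt_j$. We call it *monotone* if all weights are nonnegative.

To cover updates that are not stencils, fix $\lambda>0$. Call a rule *$c$-accurate* if, for every smooth $f$ and every $w$, its output satisfies
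$$\big\|d-\nabla f(w)-\lambda\nabla^2f(w)v\big\|\le c\,\lambda^2\sup_{w'}\big\|\nabla^3f(w')[v,v]\big\|,\qquad v=\frac{\nabla f(w)}{\|\nabla f(w)\|}.\tag{2}$$
If the gradient vanishes, we require (2) for some $\|v\|\le1$. The rule may be nonlinear, randomized or dependent on the past, and it may use exact derivatives. Double backpropagation has $c=0$.

With $\nu=\lambda/\rho>0$ and $v$ as in (2), Taylor's theorem gives the following constants for the rules considered by Anonymous.

| Rule | Weights at $-1,0,1$ | Monotone | $c$ |
|---|---|---|---|
| SAM ($\rho=\lambda$) | $0,\ 0,\ 1$ | always | $1/2$ |
| Forward difference (FR) | $0,\ 1-\nu,\ \nu$ | iff $\lambda\le\rho$ | $1/(2\nu)$ |
| Central difference (CR) | $-\nu/2,\ 1,\ \nu/2$ | never | $1/(2\nu)$ |
| CMLR | $(1-\nu)/2,\ 0,\ (1+\nu)/2$ | iff $\lambda\le\rho$ | $\max\{1,\nu\}/(2\nu^2)$ |

### 3.2 Momentum Lookahead Mechanism

We run all rules in the following loop, with $K\ge1$, $\alpha\in(0,1]$ and deterministic steps $\eta_n>0$. The choice $K=\alpha=1$ removes Lookahead.

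**Algorithm 1.** For $n=0,1,\dots$:

1. Draw a fresh batch $B$ and set $w_{n,0}=w_n$.
2. For $k=0,\dots,K-1$, apply the rule to $\mathcal L_B$ at $w_{n,k}$ to obtain $d_{n,k}$, and set $w_{n,k+1}=w_{n,k}-\eta_nd_{n,k}$.
3. Set $w_{n+1}=w_n+\alpha(w_{n,K}-w_n)$.

For a stencil, the direction $v_{n,k}$ may be the normalization of any convex combination of gradients of $\mathcal L_B$ at iterates and probes already reached in the current inner loop. If that combination is zero, any $\|v_{n,k}\|\le1$ is allowed. This includes the current gradient direction. It also includes CMLR's momentum prediction, which is reset for each batch.

We write $h_n=\alpha K\eta_n$ and $\bar d_n=K^{-1}\sum_kd_{n,k}$, so that $w_{n+1}=w_n-h_n\bar d_n$.

## 4 CONVERGENCE ANALYSIS

This section states the results for convex losses. Their proofs are in Appendices A–C.

### 4.1 Convergence for General Stencils

Let $r=\rho\,(\sum_j|a_j|)\max_j|t_j|$. Set $\varepsilon=0$ for a monotone stencil, and otherwise set
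$$\varepsilon=\min\Big\{L_1\sum_j|a_j||\rho t_j-\lambda|,\ \frac{L_2}2\sum_j|a_j|(\rho t_j-\lambda)^2\Big\}.$$
For a fixed stencil, $r=O(\rho)$ and $\varepsilon=O(\mu(\rho))$.

**Theorem 4.1 (Upper Bound).** *Run Algorithm 1 with a stencil on a problem in $\mathcal C(L_1,L_2,D)$. Suppose that $4KL_1\eta_n\le1$ and $K\varepsilon\eta_n\le D$ for all $n$. With $T=\sum_{n<N}h_n$,*
$$\frac1T\sum_{n<N}h_n\,\mathbb E\,\mathcal L(w_n)\le4e^{2\varepsilon T/D}\Big(\frac{D^2}T+6L_1r^2+3\varepsilon D\Big).\tag{3}$$
*If $\sum\eta_n=\infty$, the floor is at most $24L_1r^2$ for a monotone stencil. For any fixed stencil it is $O(L_1\rho^2+\mu(\rho)D)$.*

### 4.2 Lower Bound for Negative Weights

**Theorem 4.2 (Every Negative Weight Creates a Trap).** *Fix a stencil with a negative weight. There are $\kappa,C>0$, depending only on the stencil, with the following property. For all $\rho,L_1,L_2>0$, $b\ge1$ and $D\ge Cb\rho$, there is a problem in $\mathcal C(L_1,L_2,D)$, with two $C^\infty$ Lipschitz sample losses on $\mathbb R^2$, such that for all $K$, $\alpha$ and $\delta>0$,*
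$$\Pr\big[\mathcal L(w_n)\ge\kappa\,\mu(\rho)D\ \text{ for all }n\big]\ge1-\delta\tag{4}$$
*whenever $\sum_n\eta_n^2$ is sufficiently small in terms of these parameters.*

The theorem allows $\sum\eta_n=\infty$, so it covers the small, square-summable schedules under which CMLR was analyzed. With the same schedule and the same problem, SAM's floor is at most $24L_1\rho^2$.

For these schedules and large $D$, Theorems 4.1 and 4.2 show that the worst-case floor of every nonmonotone stencil is $\Theta(\mu(\rho)D)$. This applies to CR for every $\lambda>0$, and to FR and CMLR whenever $\lambda>\rho$. The latter range is relevant in practice: Anonymous use the default $\lambda=0.1$ and consider $\rho\in\{0.01,0.05,0.1\}$ for convolutional networks.

The construction rests on one observation. The slope of a convex loss in the direction away from a distant minimizer can vary freely along a transverse probe line, provided it stays nonnegative. We concentrate that slope at a node with negative weight, so that the update pushes away from the minimizer. A rare second sample with large loss balances the push.

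### 4.3 The Accuracy Barrier

In numerical transport, nonlinear schemes can get around Godunov's theorem (Harten, 1983). The next result shows that no such design meets the uniform accuracy requirement (2) while avoiding the trap.

**Theorem 4.3 (Sharp Accuracy Barrier).** *For every $0\le c<1/2$ there are $\kappa,C>0$ such that the conclusion of Theorem 4.2, with $\lambda$ in place of $\rho$, holds for every $c$-accurate rule. The problem does not depend on the rule.*

SAM with radius $\lambda$ is $\frac12$-accurate and has floor at most $24L_1\lambda^2$. Hence $1/2$ is exactly the smallest constant in (2) compatible with a floor independent of $D$.

The proof also gives a barrier for a weaker notion of accuracy. For some absolute $c_0>0$, the conclusion holds when the right side of (2) is replaced by $c_0\lambda^2\operatorname{Lip}(\nabla^2f)$.

Mini-batching matters here. For the full objective $F=\mathcal L+\lambda\|\nabla\mathcal L\|$, convexity gives $\langle\nabla F,\nabla\mathcal L\rangle\ge\|\nabla\mathcal L\|^2$, so $F$ has no spurious stationary point. The gradient noise in our examples is bounded, but the bound grows with $D$.

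## 5 LOGISTIC CLASSIFICATION

The examples above use designed losses. For the logistic loss, the question has an exact answer in terms of the size of the inputs.

Let $z$ denote an input multiplied by its label, and let $l(w;z)=\log(1+e^{-\langle w,z\rangle})$. Call a finitely supported distribution *$R$-separable* if $\|z\|\le R$ on its support and some $u$ has $\langle u,z\rangle>0$ there. No lower bound on the margin is imposed. Put $\operatorname{err}(w)=\Pr[\langle w,z\rangle\le0]$.

**Theorem 5.1 (Exact Threshold for CMLR).** *Run Algorithm 1 with the CMLR stencil, $\lambda,\rho>0$, $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.*

*(i) If $\lambda\tanh(\rho R)\le\rho$, then for every $R$-separable distribution and all $b,K,\alpha$,*
$$\frac{\sum_{n<N}h_n\,\mathbb E\operatorname{err}(w_n)}{\sum_{n<N}h_n}\longrightarrow0.$$

*(ii) If $\lambda\tanh(\rho R)>\rho$, then for every $b\ge2$ and $\delta>0$ there is an $R$-separable distribution on three points of $\mathbb R^2$ with the following property. For all $K,\alpha$ and sufficiently small $\sum\eta_n^2$, with probability at least $1-\delta$,*
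$$\operatorname{err}(w_n)\ge1-\delta\quad\text{for all sufficiently large }n.$$

The proof is in Appendix D. SAM is the case $\lambda=\rho$ and always falls under (i). For $\lambda=0.1$ and $\rho=0.05$, case (ii) applies to every $R\ge11$.

## 6 CONCLUSION

On smooth convex interpolating problems with small SGD steps, no rule can approximate the mini-batch regularized gradient with a smaller truncation constant than SAM and keep a loss floor independent of the initial distance. For CMLR, such a floor holds exactly when $\lambda\le\rho$. These are worst-case statements, and they do not contradict empirical gains on particular networks. Large steps, adaptive base optimizers and stencils whose directions persist across batches are not covered by the lower bounds.

## REFERENCES

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

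Anonymous. Towards robust gradient regularization with central-difference and momentum lookahead. Manuscript under review.

C. Baek, Z. Kolter, and A. Raghunathan. Why is SAM robust to label noise? *ICLR*, 2024.

R. Courant, K. Friedrichs, and H. Lewy. Über die partiellen Differenzengleichungen der mathematischen Physik. *Mathematische Annalen*, 100, 1928.

A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM Journal on Optimization*, 19, 2008.

Y. Dauphin, A. Agarwala, and H. Mobahi. Neglected Hessian component explains mysteries in sharpness regularization. *NeurIPS*, 2024.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. *Matematicheskii Sbornik*, 47, 1959.

A. Harten. High resolution schemes for hyperbolic conservation laws. *Journal of Computational Physics*, 49, 1983.

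R. Karakida, T. Takase, T. Hayase, and K. Osawa. Understanding gradient regularization in deep learning: Efficient finite-difference computation and implicit bias. *ICML*, 2023.

P. D. Lax. Weak solutions of nonlinear hyperbolic equations and their numerical computation. *Communications on Pure and Applied Mathematics*, 7, 1954.

C. Moon, D. Si, and C. Yun. Minor first, major last: A depth-induced implicit bias of sharpness-aware minimization. arXiv:2603.08290, 2026.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

M. Schliserman, S. Vansover-Hager, and T. Koren. Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548, 2025.

D. Si and C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.

Y. Zhao, H. Zhang, and X. Hu. Penalizing gradient norm for efficiently improving generalization in deep learning. *ICML*, 2022.

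## A DETAILED CONVERGENCE ANALYSIS FOR STENCILS

*Proof of Theorem 4.1.* Fix a batch and put $f=\mathcal L_B$. For any $w,w'$, convexity and smoothness give
$$0\ge f(w')+\langle\nabla f(w'),w^*-w'\rangle,\qquad f(w)\le f(w')+\langle\nabla f(w'),w-w'\rangle+\tfrac{L_1}2\|w-w'\|^2.$$
Hence $\langle\nabla f(w'),w-w^*\rangle\ge f(w)-\frac{L_1}2\|w-w'\|^2$.

For a monotone stencil, average this inequality over the probes. Otherwise, use it at $w'=w+\lambda v$. Since $\sum_ja_j(\rho t_j-\lambda)=0$, expansion around $w'$ gives $\|d-\nabla f(w')\|\le\varepsilon$. In both cases,
$$\langle d,w-w^*\rangle\ge f(w)-\tfrac12L_1r^2-\varepsilon\|w-w^*\|,\qquad \|d\|\le\sqrt{2L_1f(w)}+L_1r.\tag{5}$$
The second bound uses $\|\nabla f\|^2\le2L_1f$, which also shows that $\sqrt f$ is $\sqrt{L_1/2}$-Lipschitz.

Write $\eta=\eta_n$, $f_k=f(w_{n,k})$ and $u_k=\sqrt{f_k}+r\sqrt{L_1/2}$. By (5), $u_{k+1}\ge(1-\eta L_1)u_k$, so $u_k\ge\frac34u_0$ for $k\le K$. As $u_k^2\le2f_k+L_1r^2$, we get $f_k\ge f_0/4-L_1r^2/2$.

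Let $\Delta_k=\|w_{n,k}-w^*\|^2$ and $E=2L_1r^2+\varepsilon D$. Expand the square, and use (5), $4\eta L_1\le1$ and $2\sqrt{\Delta_k}\le D+\Delta_k/D$:
$$\Delta_{k+1}\le\Big(1+\frac{\eta\varepsilon}D\Big)\Delta_k-\eta f_k+\eta\Big(\frac32L_1r^2+\varepsilon D\Big)\le\Big(1+\frac{\eta\varepsilon}D\Big)\Delta_k-\frac{\eta f_0}4+\eta E.$$
Iterate over $k$, noting that $(1+\eta\varepsilon/D)^K\le1+2K\eta\varepsilon/D\le3$. Convexity of the squared norm in the outer step gives
$$\mathbb E\|w_{n+1}-w^*\|^2\le\Big(1+\frac{2h_n\varepsilon}D\Big)\mathbb E\|w_n-w^*\|^2-\frac{h_n}4\mathbb E\,\mathcal L(w_n)+3h_nE.$$
Unrolling this recursion proves (3). If $\varepsilon=0$, let $T\to\infty$. Otherwise choose $N$ with $D/\varepsilon\le T\le2D/\varepsilon$, which is possible because $h_n\le D/\varepsilon$. □

## B A TRAPPING LEMMA

Let $\mathbb E_n$ condition on the history before batch $n$, and call $U_n=-\mathbb E_n\bar d_n$ the drift.

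**Lemma B.1.** *Let $g_1,\dots,g_m$ be smooth functions with $g_i(w_0)\le0$, and suppose that $Q=\{\max_ig_i\le1\}$ is compact. Suppose that $h_n\le1$ and that, whenever $w_n\in Q$,*
$$\|\bar d_n\|\le G,\qquad \langle\nabla g_i(w_n),U_n\rangle\le0\ \text{ for every $i$ with }g_i(w_n)>0.$$
*Then the probability of ever leaving $Q$ is at most $C\sum h_n^2$, where $C$ depends only on $G$ and the $g_i$.*

*Proof.* The function $V=\sum_i(g_i)_+^2$ has a Lipschitz gradient on bounded sets. For $w_n\in Q$, the hypotheses therefore give $\mathbb E_nV(w_{n+1})\le V(w_n)+Ch_n^2$. Stop the process at its first exit from $Q$. Since $V(w_0)=0$, the stopped process has $\mathbb EV\le C\sum h_n^2$ at every time. Outside $Q$ we have $V>1$, so Markov's inequality finishes the proof. □

In both applications below, the directions $d_{n,k}$ are uniformly bounded once the problem is fixed. The inner iterates thus lie within $O(K\eta_n)$ of $w_n$. Step sizes are always chosen last.

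## C DETAILED DERIVATION OF THE LOWER BOUNDS

We prove Theorems 4.2 and 4.3 together. Until Section C.4, take $\rho=1$ for a stencil and $\lambda=1$ for a $c$-accurate rule. Write $w=(x,y)$.

### C.1 The Profile

We choose a smooth, compactly supported $p\ge0$ and constants $\phi>0$ and $\omega\in(0,1]$.

*Stencil.* Take $p$ to be a bump at a node with negative weight, vanishing at the other nodes. Scale it so that $P(y)=\sum_ja_jp(y+t_j)$ has $P(0)=-1$. Let $\phi=1/5$, and choose $\omega$ so that
$$P(y)\le-4\phi\qquad(|y|\le\omega).\tag{6}$$

*Accurate rule.* Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$p(y)=\tfrac12(y-1)^2\,\zeta\big(J^{-1}\log|y-1|\big),\qquad p(1)=0.$$
Differentiation gives $\|p''\|_\infty\le1+O(1/J)$. Since $c<1/2$, we can fix $J$ so that $\phi=(\frac12-c\|p''\|_\infty)/5$ is positive. The function $P=p+p'$ has $P(0)=-1/2$. For small $\omega$, therefore,
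$$P(y)+c\big(\|p''\|_\infty+4\omega\|p'''\|_\infty\big)\le-4\phi\qquad(|y|\le\omega).\tag{7}$$

In both cases let $Q=[-\omega,\omega]^2$ and
$$C_1=\phi+\Big(11+4\sum_j|a_j|\Big)\max_{0\le k\le3}\|p^{(k)}\|_\infty,$$
omitting the sum for an accurate rule.

### C.2 The Common Sample

Choose a smooth function $\chi$ with $0\le\chi'\le1$ that vanishes on $(-\infty,-2\omega]$, is convex on $(-\infty,\omega]$, has $\chi'=1$ on $[-\omega,\omega]$, and is constant on $[2\omega,\infty)$. Thus $0\le\chi\le4\omega$.

Choose a smooth convex function $A$, zero on $(-\infty,-3\omega]$ and affine on $[3\omega,\infty)$, such that
$$A'\le\phi\ \text{ on }(-\infty,-\tfrac\omega2],\qquad A'\ge C_1\ \text{ on }[\tfrac\omega2,\infty),\qquad A''>\|p\|_\infty\max\{-\chi'',0\}\ \text{ on }[-2\omega,2\omega].$$
These requirements are compatible, because to the left of $\omega$ the last one asks only that $A''>0$.

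Fix a smooth, even, convex $\psi_0$ that equals $t^2/2$ on $[-1,1]$ and is affine on $[2,\infty)$. Let $\psi(t)=S^2\psi_0(t/S)$. The scale $S$ is chosen after all other problem parameters. We take it large enough that $\psi$ is quadratic at every iterate and probe considered below, and at $y+\tau$ for $y\in\operatorname{supp}p$. Note that $\psi''=O(1)$ and $\psi'''=O(1/S)$.

The common sample loss is
$$f(x,y)=\chi(x)p(y)+A(x)+M\psi(y+\tau).$$
It is nonnegative and Lipschitz, and it vanishes at $(x,-\tau)$ for all $x\le-3$.

We check convexity for large $M$. If $y\notin\operatorname{supp}p$, the Hessian is diagonal and nonnegative. Otherwise $f_{yy}\ge M-4\|p''\|_\infty$, and there are two cases:

- For $|x|>2\omega$, we have $f_{xy}=0$ and $f_{xx}\ge0$.
- For $|x|\le2\omega$, we have $|f_{xy}|\le\|p'\|_\infty$, and $f_{xx}$ has a positive lower bound independent of $M$.

Fix $M$ so large that $f$ is convex and $M\omega/2\ge C_1+\phi$. The second and third derivatives of $f$ are now bounded independently of $\tau$ and of $S\ge1$.

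Call a batch *pure* if it contains only this sample, and let $w_n=(x,y)\in Q$. On any fixed bounded neighborhood of $Q$, we have $\nabla f=(O(1),M\tau+O(1))$. Every permitted direction in a pure batch is therefore $e_2+O(1/\tau)$.

For a stencil, each inner direction is
$$\Big(P(y)+A'(x),\ \ M(y+\tau+\lambda)+\chi(x)\sum_ja_jp'(y+t_j)\Big)+o(1).$$
For an accurate rule, the target $\nabla f+\nabla^2f\,v$ is
$$\Big(P(y)+A'(x),\ \ M(y+\tau+\lambda)+\chi(x)\big(p'(y)+p''(y)\big)\Big)+o(1).$$
Moreover, $\nabla^3f[e_2,e_2]=(\chi'p'',\ \chi p'''+M\psi''')$, so the error allowed by (2) is at most
$$c\big(\|p''\|_\infty+4\omega\|p'''\|_\infty\big)+o(1).$$

Here $o(1)$ denotes terms of size $O(1/\tau+1/S)$, plus terms that vanish with $\eta_n$, uniformly on $Q$. Fix $\tau$ so that their total is at most $\phi/2$ for all large $S$ and small $\eta_n$. By (6) or (7), every pure batch satisfies
$$A'(x)-C_1\le(\bar d_n)_1\le A'(x)-3\phi,\qquad\big|(\bar d_n)_2-M(y+\tau+\lambda)\big|\le C_1.\tag{8}$$
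The constants $\phi,\omega,C_1,M,\tau$ depend only on the stencil or on $c$.

### C.3 The Rare Sample and the Trap

Set
$$w^*=(-D/2,-\tau),\qquad q=\big(\phi,\,-M(\tau+\lambda)\big),\qquad Z=-\langle q,w^*\rangle,\qquad\theta=\frac{\|q\|^2}Z.$$
For large $D$ we have $\|w^*\|\le D$ and $Z=\phi D/2-M\tau(\tau+\lambda)\ge\phi D/4$, so $\theta=O(1/D)$. Draw $f$ with probability $1-\theta$, and with probability $\theta$ draw
$$\tilde f(w)=\psi\big(\langle q,w-w^*\rangle/\|q\|\big).$$
Both losses are convex and vanish at $w^*$. For $w\in Q$ and large $D$,
$$\theta\nabla\tilde f(w)=q\Big(1+\frac{\langle q,w\rangle}Z\Big),\qquad\mathcal L(w)\ge\theta\tilde f(w)=\frac{(Z+\langle q,w\rangle)^2}{2Z}\ge\frac{\phi D}{16}.\tag{9}$$

The second and third derivatives of every batch loss are bounded by a constant $C_2$ independent of $b$ and $D$. For small steps, (1) or (2) thus gives $\bar d_n-\nabla\mathcal L_B(w_n)=O(1)$ for every batch, uniformly in $b$ and $D$. A batch fails to be pure with probability at most $b\theta$. Since $\mathbb E\nabla\mathcal L_B=(1-\theta)\nabla f+\theta\nabla\tilde f$, we obtain on $Q$
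$$\begin{aligned}\mathbb E_n\bar d_n&=(1-\theta)\nabla f+\theta\nabla\tilde f+\big(\mathbb E_n[\bar d_n\mid\text{pure}]-\nabla f\big)+O(b\theta)\\&=\mathbb E_n[\bar d_n\mid\text{pure}]+q+O(b/D).\end{aligned}$$
Choose $C$ so that, for $D\ge Cb$, the preceding estimates hold and the last error has norm at most $\phi$. Then (8) gives:

- If $x<-\omega/2$, then $(\mathbb E_n\bar d_n)_1\le\phi-3\phi+\phi+\phi=0$.
- If $x>\omega/2$, then $(\mathbb E_n\bar d_n)_1\ge C_1-C_1+\phi-\phi=0$.
- If $|y|>\omega/2$, then $(\mathbb E_n\bar d_n)_2$ has the sign of $y$, because it lies within $C_1+\phi$ of $My$.

Apply Lemma B.1 to the four functions $\pm2x/\omega-1$ and $\pm2y/\omega-1$. For small $\sum\eta_n^2$, the iterates stay in $Q$ forever with probability at least $1-\delta$. On that event (9) holds at every iterate.

### C.4 Rescaling

Apply the construction with distance $D/\rho$, and replace each sample loss $l$ by $m\rho^2l(\cdot/\rho)$, where $m=\min\{L_1,L_2\rho\}/C_2$. The new problem belongs to $\mathcal C(L_1,L_2,D)$. In the variable $w/\rho$, its dynamics are those analyzed above, with steps $m\eta_n$. Its loss in the trap is at least
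$$m\rho^2\cdot\frac{\phi D}{16\rho}=\frac{\phi}{16C_2}\,\mu(\rho)D.$$
This proves Theorem 4.2.

For an accurate rule, use $\lambda$ in place of $\rho$. Both sides of (2) scale by $m\lambda$, so the rescaled rule is still $c$-accurate. This proves Theorem 4.3.

Finally, (8) tolerates an additional error of $\phi/2$. The construction for $c=0$ therefore also covers errors up to $c_0\lambda^2\operatorname{Lip}(\nabla^2f)$, with $c_0=\phi/(2C_2)$. □

## D DETAILED ANALYSIS FOR LOGISTIC CLASSIFICATION

Let $\sigma(m)=1/(1+e^m)$ and $\nu=\lambda/\rho$. The CMLR direction on a batch $z^{(1)},\dots,z^{(b)}$ is
$$d=-\frac1b\sum_i\Gamma\big(\langle w,z^{(i)}\rangle,\langle v,z^{(i)}\rangle\big)z^{(i)},\qquad\Gamma(m,s)=\frac{1+\nu}2\sigma(m+\rho s)+\frac{1-\nu}2\sigma(m-\rho s).$$
We call $\Gamma$ the weight of an example. Since $\log\sigma$ is $1$-Lipschitz, there is a constant $C_0$ with
$$|\Gamma(m,s)|\le C_0\sigma(m)\qquad(|s|\le R).\tag{10}$$

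### D.1 Proof of Theorem 5.1(i)

We first show that, for $|s|\le R$, the weight is nonnegative, and that it is at least some $c_1>0$ when $m\le0$. For $\nu\le1$, this follows from $\Gamma\ge\sigma(m+\rho R)$. For $\nu>1$, the hypothesis is equivalent to $e^{2\rho R}\le(\nu+1)/(\nu-1)$, and
$$\frac{\sigma(m-\rho s)}{\sigma(m+\rho s)}\le\frac{1+e^{m+\rho R}}{1+e^{m-\rho R}}.$$
The right side is at most $e^{2\rho R}$ for all $m$, and at most $e^{\rho R}$ for $m\le0$. Both claims follow.

Fix $J>0$, and scale a separator $u$ so that all its margins are at least $J$. For $m=\langle w,z\rangle$, the claims and (10) give
$$\Gamma(m,s)\langle w-u,z\rangle\le\Gamma(m,s)(m-J)\le C_0e^{-J}-c_1J\,\mathbf 1\{m\le0\}.$$
Expand the squared distance to $u$ in each inner step, keeping the negative term only for $k=0$. Convexity in the outer step gives
$$\mathbb E\|w_{n+1}-u\|^2\le\mathbb E\|w_n-u\|^2+2h_n\Big(C_0e^{-J}-\frac{c_1J}K\,\mathbb E\operatorname{err}(w_n)\Big)+C_0^2R^2h_n\eta_n.$$
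After summation, the limit superior of the weighted mean error is at most $KC_0e^{-J}/(c_1J)$. Let $J\to\infty$. □

### D.2 Proof of Theorem 5.1(ii)

**Weights.** Uniformly for $|s|\le R$, we have $\Gamma(m,s)\to1$ as $m\to-\infty$, and
$$\Gamma(m,s)/\sigma(m)\to\cosh(\rho s)-\nu\sinh(\rho s)\qquad(m\to\infty).$$
By hypothesis, this limit is negative at some $s_0\in(0,R)$. Hence there are $m_0,\kappa,\epsilon_0>0$ and $\beta\in(0,s_0/2]$ such that
$$\Gamma(m,s)\le-\kappa\sigma(m)\qquad(m\ge m_0,\ |s-s_0|\le\epsilon_0),\tag{11}$$
$$\Gamma(m,s)\ge\tfrac12\qquad(m\le-m_0,\ |s|\le R),\tag{12}$$
$$\tfrac12\sigma(m)\le\Gamma(m,s)\le2\sigma(m)\qquad(m\in\mathbb R,\ |s|\le2\beta).\tag{13}$$
The last line again uses the Lipschitz continuity of $\log\sigma$.

**Data.** With $\zeta=\sqrt{R^2-s_0^2}$, take
$$z_1=(-a,\gamma),\qquad z_2=(\beta,\gamma),\qquad z_3=(s_0,\zeta),$$
with probabilities $\pi_1,\pi_2,\pi_3$. The positive parameters are chosen in this order: $\pi_2$ small, a constant $W$ large, then $a$, $\pi_3$ and $\gamma$ successively small. We require $\pi_3\le\pi_2$, $\pi_1\ge\max\{\frac12,1-\delta\}$ and $\|z_1\|,\|z_2\|\le2\beta$. The vector $(0,1)$ separates the data.

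Put $X=\beta^{-1}\log(1/a)$, $X_1=X-W$ and $X_2=X+W$, with $a$ small enough that $X_1\ge2$. Choose $Y>0$ with $s_0(X_2+1)-\zeta Y\le-m_0-1$. Let $\chi$ be smooth and nondecreasing, with $|\chi|\le1$, $\chi(0)=0$, $\chi'>0$ on $[-1,X_1]$, and $\chi'=0$ on $[X_1+1,\infty)$.

We apply Lemma B.1 to
$$g_1=-x,\qquad g_2=x-X_2,\qquad g_3=y-\chi(x),\qquad g_4=-y-Y.$$
The resulting compact set $Q$ does not depend on $\pi_3$ or $\gamma$.

For $w_n=(x,y)\in Q$, let $\bar\Gamma_i$ be the mean weight of a uniformly chosen batch entry, conditional on that entry being $z_i$ and averaged over the inner steps. Then $U_n=\sum_i\pi_i\bar\Gamma_iz_i$.

**Horizontal drift.** Since $aX\to0$ as $a\to0$, we may assume that $\sigma(\langle w,z_1\rangle)\in[\frac13,\frac23]$ within distance $\rho+1$ of $Q$. For small $\gamma$ and small steps, (13) gives
$$\bar\Gamma_1\in[\tfrac16,\tfrac43],\qquad\bar\Gamma_2\in[\tfrac14\sigma(\beta x),\,4\sigma(\beta x)].$$
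Choose $W$ so that $\beta\pi_2e^{\beta(W-1)}\ge24$ and $4\beta\pi_2e^{-\beta W}\le1/24$. Require $C_0R\pi_3\le a/24$.

We have $\sigma(\beta x)\ge\frac a2e^{\beta(W-1)}$ for $x\le X_1+1$, and $\sigma(\beta x)\le ae^{-\beta W}$ for $x\ge X_2$. Therefore
$$(U_n)_1\ge a\quad(x\le X_1+1),\qquad(U_n)_1\le0\quad(x\ge X_2).\tag{14}$$
This verifies the conditions for $g_1$ and $g_2$.

**Vertical drift.** By (13),
$$0\le(U_n)_2-\zeta\pi_3\bar\Gamma_3\le2\gamma.\tag{15}$$
If $g_4>0$, then (12) gives $\bar\Gamma_3\ge\frac12$, so $(U_n)_2\ge0$ as required.

If $g_3>0$, we must show that $(U_n)_2\le\chi'(x)(U_n)_1$. For $x\le X_1$, the right side is at least $a\min_{[-1,X_1]}\chi'>0$. The inequality then follows from (10) and (15) for small $\pi_3$ and $\gamma$.

For $x>X_1$, the right side is nonnegative by (14), so it suffices to prove $(U_n)_2\le0$. Here $y>\chi(x)\ge0$. Thus $m_3=\langle w_n,z_3\rangle\ge s_0X_1$, and $\sigma(m_3)\le e^{s_0W}a^2$.

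Consider a batch with one copy of $z_3$ and $b-1\ge1$ copies of $z_1$. At every inner iterate and probe $w$,
$$b\nabla\mathcal L_B(w)=(b-1)\,\sigma(\langle w,z_1\rangle)\,(a,-\gamma)+O(a^2).$$
Every permitted direction is therefore $e_1+O(a+\gamma/a)$. For small $a$, $\gamma$ and steps, (11) shows that $z_3$ has weight at most $-\kappa\sigma(m_3)/2$ throughout the inner loop.

In any other batch, its weight is at most $2C_0\sigma(m_3)$ by (10). Given that one entry is $z_3$, the others are all $z_1$ with probability at least $1-2b\pi_2$. Our initial choice of small $\pi_2$ thus ensures
$$\bar\Gamma_3\le\Big(-\frac\kappa2(1-2b\pi_2)+4b\pi_2C_0\Big)\sigma(m_3)\le-\frac\kappa4\sigma(m_3).$$
The quantity $\sigma(m_3)$ has a positive minimum on $Q$. By (15), $(U_n)_2<0$ once $\gamma$ is small enough. Lemma B.1 now keeps all iterates in $Q$ with probability at least $1-\delta$.

**Misclassification.** Let $V_n=(X_1-x_n)_+^2$. Before the first exit from $Q$, (14) gives
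$$\mathbb E_nV_{n+1}\le V_n-2ah_n\sqrt{V_n}+Ch_n^2.$$
We use the theorem of Robbins & Siegmund (1971): if nonnegative adapted sequences satisfy $\mathbb E_nV_{n+1}\le V_n-B_n+e_n$ with $\sum e_n<\infty$, then almost surely $V_n$ converges and $\sum B_n<\infty$.

Apply it to the process stopped at exit. Almost surely on the event of no exit, $V_n$ converges and $\sum h_n\sqrt{V_n}<\infty$. Since $\sum h_n=\infty$, the limit is zero. Eventually $x_n\ge1$, while $y_n\le2$ throughout. For $\gamma<a/2$, this gives
$$\langle w_n,z_1\rangle\le-a+2\gamma<0.$$
Hence $\operatorname{err}(w_n)\ge\pi_1\ge1-\delta$ for all sufficiently large $n$. □
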